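# Recursive Sparsification for Min-Max Optimization with Dual-Linear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex-concave min-max problems whose coupling is linear in the $n$-dimensional dual vector, with no separability assumed. Mehta, Diakonikolas, and Harchaoui bounded the arithmetic complexity of these problems through the Lipschitz constants $\boldsymbol G$ and smoothness constants $\boldsymbol L$ of $N$ blocks, and asked whether the two can be decoupled. For the Euclidean primal norm, we give a randomized method with a decoupled bound in the component-wise constants. In those constants it is never worse than either of their non-separable stochastic bounds, up to $n^{o(1)}$ and logarithmic factors. In the convex-concave case, the coefficient of $1/\varepsilon$ drops from at least $\min\{\sqrt N\|\boldsymbol G\|_1,\|\boldsymbol G\|_{1/2}\}$ to $\|\boldsymbol G\|_1$. When the components have stable curvature, as convex quadratics do, the number of component evaluations almost matches that of accelerated finite-sum minimization, for every dual regularizer and dual feasible set.

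## 1 Introduction

Min-max problems in which one player enters the coupling linearly arise in distributionally robust optimization, in fully composite optimization, and in minimization with functional constraints. They have the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big[\mathcal L(x,y):=\langle y,f(x)\rangle-\psi(y)+\phi(x)\big]. \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^d$, $\mathcal Y\subseteq\mathbb R^n$, the components $f_1,\dots,f_n$ are convex, and $\phi,\psi$ are strongly convex with moduli $\mu,\nu\ge0$.

Mehta, Diakonikolas, and Harchaoui (2025), henceforth MDH, split the components into $N$ blocks with Lipschitz constants $G_I$ and smoothness constants $L_I$. Their two stochastic methods for general objectives (their Theorems 2 and 3) cost $\tilde O(nd/N+n)$ per iteration. Omitting $\ln(1/\varepsilon)$, their iteration bounds are at least

$$N+\frac{\sqrt N\|\boldsymbol L\|_1}{\mu}+\frac{\sqrt N\|\boldsymbol G\|_1}{\sqrt{\mu\nu}}
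\qquad\text{and}\qquad
N+\frac{\|\boldsymbol L\|_{1/2}}{\mu}+\frac{\|\boldsymbol G\|_{1/2}}{\sqrt{\mu\nu}}. \tag{2}$$

The stated bounds are larger, because they involve the mixed constants $(G_I^2+L_I^2)^{1/2}$. MDH ask whether a dependence on $\|\boldsymbol L\|_1+\|\boldsymbol G\|_1$ is possible.

We obtain, up to $n^{o(1)}$ and logarithmic factors, the arithmetic complexity

$$\Big(\frac{nd}N+n\Big)\Big(N+\sum_I\sqrt{\frac{L_I}{\mu}}+\frac{\|\boldsymbol G\|_1}{\sqrt{\mu\nu}}+\|\boldsymbol C\|_{2/3}\Big),
\qquad C_I:=\min\Big\{\sqrt{\frac{L_I}\mu},\frac{G_I}{\sqrt{\mu\nu}}\Big\}. \tag{3}$$

The last term is absent when the components have stable curvature (Definition 1).

### 1.1 Technical Motivation

A non-separable dual update needs an estimate of the whole vector $f(x)$. Sampling one coordinate and reweighting it inflates the variance by the number of coordinates, which accounts for the factor $\sqrt N$ on $\|\boldsymbol G\|_1$ in (2). We avoid this estimator in two ways.

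First, we store the tangent of each component and thin the resulting matrix entry by entry. Thinning preserves the saddle structure, so the thinned problem can be solved recursively.

Second, we sample the nonlinear remainders without reweighting them. Each component is either represented exactly or replaced by its tangent, so the sampled problem is always a relaxation. For a quadratic, a step of length $\theta$ scales the remainder by $\theta^2$. Sampling at a rate of order $\theta$ turns out to be enough to pay for this error.

### 1.2 Contributions

- **A decoupled bound for all dual-linear problems.** Theorem 1 covers all four cases of $\mu,\nu\ge0$ and bounds the expected supremum of the gap. It implies (3) for every partition into equal blocks at once.
- **Improved dimension dependence.** In the convex-concave case, only $\|\boldsymbol G\|_1$ multiplies $1/\varepsilon$. With equal constants, this term is smaller than that of MDH by a factor $\sqrt{\min\{n,d\}}$, whichever block size they use.
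- **Finite-sum rates without separability.** For components with stable curvature, Theorem 2 needs about $n+\sum_j\sqrt{L_j/\mu}$ evaluations, where $L_j$ is the smoothness constant for blocks of size one. The Lipschitz constants and $\nu$ enter only a subpolynomial factor.

Our setting is narrower than that of MDH in three respects. The primal norm and the proximal maps are Euclidean. The components are smooth on all of $\mathbb R^d$. For blocks with more than one component, $G_I$ and $L_I$ denote the component-wise estimates given in Section 2 of MDH.

### 1.3 Related Work

Variance-reduced methods for monotone inclusions (Alacaoglu and Malitsky, 2022; Diakonikolas, 2025) have bounds of the shape (2) with $\mu\wedge\nu$ in the denominators. For bilinear coupling, sampling both rows and columns gives a bound in the Frobenius norm (Palaniappan and Bach, 2016; Carmon et al., 2019), and Carmon et al. (2020) sample single entries.

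Accelerated linearization methods need about $\sqrt{L/\mu}$ full Jacobians, where $L$ is the aggregate smoothness constant. Lan and Zhang (2023) and Zhang and Lan (2022) solve the linearized problems by sliding, and Lezane et al. (2026) use interior-point steps. For a maximum of smooth functions, Carmon et al. (2021) combine linearization with a randomized bilinear solver, and Carmon et al. (2024) reduce the number of passes by ball acceleration.

Several of our tools are borrowed. The step in Section 3.2 is an accelerated proximal point step (Güler, 1992). The matrix sampler is a stratified form of those of Arora et al. (2006) and Achlioptas and McSherry (2007). Recursion on sparsifiers comes from Spielman and Teng (2004), and random relaxations recall Clarkson (1995). The leave-one-out comparisons are algorithmic stability arguments (Bousquet and Elisseeff, 2002), applied to proximal steps by Wang et al. (2017). Definition 1 is related to Hessian stability (Karimireddy et al., 2018) and triangle scaling (Hanzely et al., 2021).

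### 1.4 Organization

Section 2 states the assumptions, and Section 3 gives the template and its basic inequality. Section 4 treats general objectives, and Section 5 treats stable curvature. Section 6 compares the bounds.

## 2 Preliminaries

Unmarked norms are Euclidean. For a matrix, $\|A\|_{1,1}$ is the sum of the absolute values of its entries. We write $\Delta_g(u,x):=g(u)-g(x)-\langle\nabla g(x),u-x\rangle$.

**Assumption 1.** The sets $\mathcal X,\mathcal Y$ are nonempty, closed, and convex. Each $f_j$ is convex and $M_j$-smooth on $\mathbb R^d$, and $\|\nabla f_j\|\le H_j$ on $\mathcal X$. If $M_j>0$, then $0\le y_j\le D_j$ on $\mathcal Y$ for some $D_j\in(0,\infty)$. If $M_j=0$, we set $D_jM_j:=0$.

**Assumption 2.** The functions $\phi,\psi$ are closed and convex, are finite on $\mathcal X,\mathcal Y$, and are strongly convex there with moduli $\mu,\nu\ge0$.

Strong convexity in an $\ell_p$ norm with $p\in[1,2]$ implies the Euclidean version, so the dual norms of MDH are covered. An evaluation of $(f_j,\nabla f_j)$ costs $O(d)$. The proximal maps of $\phi$ over $\mathcal X$ and of $\psi$ over $\mathcal Y$ cost $O(d)$ and $O(n)$. Any logarithmic factor in these costs multiplies our bounds.

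Fix $\varepsilon>0$ and a feasible $(x_0,y_0)$. If $\mu>0$, set $\mathcal U=\mathcal X$ and $\bar\mu=\mu$. Otherwise fix a radius $\rho>0$, set $\mathcal U=\{x\in\mathcal X:\|x-x_0\|\le\rho\}$ and $\bar\mu=\varepsilon/(2\rho^2)$, and let the algorithm work with $\phi+\frac{\bar\mu}2\|\cdot-x_0\|^2$. Define $\mathcal V$ and $\bar\nu$ in the same way, with their own radius. Our criterion is

$$\operatorname{Gap}(x,y):=\sup_{y'\in\mathcal V}\mathcal L(x,y')-\inf_{x'\in\mathcal U}\mathcal L(x',y).$$

It exceeds the full duality gap of the regularized problem by at most $\varepsilon/2$. Let $(x_\star,y_\star)$ be the saddle point of that problem, and put

$$a_j:=\sqrt{D_jM_j/\bar\mu},\qquad b_j:=H_j/\sqrt{\bar\mu\bar\nu},\qquad \mathcal D:=\bar\mu\|x_0-x_\star\|^2+\bar\nu\|y_0-y_\star\|^2 .$$

**Lemma 1.** Let $g$ be convex and $M$-smooth on the whole space. Then $\|\nabla g(u)-\nabla g(x)\|^2\le2M\Delta_g(u,x)$. If also $g\ge0$, then $\sqrt g$ is $\sqrt{M/2}$-Lipschitz.

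*Proof.* The first claim is Theorem 2.1.5 of Nesterov (2018). For the second, $0\le g(u-\nabla g(u)/M)\le g(u)-\|\nabla g(u)\|^2/(2M)$. Hence $\sqrt{g+t}$ has gradient norm at most $\sqrt{M/2}$ for all $t>0$. Let $t\to0$. ∎

The following structure is optional.

**Definition 1.** For $\varsigma\ge1$, a function $g$ has *$\varsigma$-stable curvature* if

$$\Delta_g(x+t(u-x),x)\le\varsigma t^2\Delta_g(u,x)\qquad\text{for all }x,u\in\mathcal X,\ t\in[0,1].$$

By Taylor's formula, this holds if $\nabla^2g(x)\preceq\varsigma\nabla^2g(x')$ for all $x,x'\in\mathcal X$. It is preserved by positive scaling, by adding affine functions, and by composing with an affine map of $\mathcal X$ into itself.

Let $\mathcal S\subseteq[n]$ be a set of components known to have $\varsigma$-stable curvature. The choice $\mathcal S=\emptyset$, $\varsigma=1$ is always allowed. Set

$$c_j:=0\ \text{ for } j\in\mathcal S,\qquad c_j:=\min\{a_j,b_j\}\ \text{ for } j\notin\mathcal S .$$

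**Example 1 (Distributionally robust optimization).** Let $f_j(x)=\ell_j(Z_jx)$ be the loss on group $j$. If $\ell_j$ has condition number at most $\varsigma$ on $Z_j\mathcal X$, then $f_j$ has $\varsigma$-stable curvature, however ill-conditioned $Z_j$ is. Least squares has $\varsigma=1$. The Huber loss generally fails Definition 1.

**Example 2 (Quadratic constraints).** The Lagrangian of a convex quadratically constrained program, with bounded domain and bounded multipliers, has $\mathcal S=[n]$ and $\varsigma=1$.

## 3 The Method and an Analysis Template

### 3.1 Algorithm Template and a First Bound

The recursion acts on *instances*

$$\mathcal K(u,y)=\Phi(u)-\Psi(y)+\langle y,Au\rangle+\sum_{j\in\mathcal J}\bar y_j\,g_j(u),\qquad (u,y)\in\mathcal X\times\mathcal Y .$$

Here $\Phi,\Psi$ are closed and $1$-strongly convex, $\mathcal J\subseteq[n]$, and each $g_j$ is convex. A component is either *coupled*, meaning $\bar y_j=y_j$, or *frozen*, meaning $\bar y_j$ is a constant. In both cases $\bar y_j\in[0,D_j]$.

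Each component carries two numbers $\kappa_j,\beta_j$. The function $D_jg_j$ is $\kappa_j$-smooth on $\mathbb R^d$. A coupled component has $\|\nabla g_j\|\le\beta_j$ on $\mathcal X$, and a frozen one has $\beta_j=0$. Both numbers are zero for $j\notin\mathcal J$.

An instance has *profile* $(a,b)$ if $\kappa_j\le a_j^2$ and $\|A_{j\cdot}\|+\beta_j\le b_j$ for all $j$. It is *uncoupled* if $A=0$ and $\mathcal J=\emptyset$. Every instance has a unique saddle point $z_\star=(x_\star,y_\star)$.

Rescale $x$ by $\sqrt{\bar\mu}$ and $y$ by $\sqrt{\bar\nu}$, and put the affine $f_j$ into $A$ and $\Psi$. The regularized problem (1) becomes an instance with the profile $(a,b)$ of Section 2. We keep the names $\mathcal X,\mathcal Y,D_j$ after rescaling.

The state of the method is a feasible pair $z=(v,w)$ and an average $x\in\mathcal X$. Given $\theta\in(0,1/200]$, define

$$B:=A+\sum_{j\text{ coupled}}\mathbf e_j\nabla g_j(x)^\top,\qquad R_j(u):=\Delta_{g_j}(u,x),\qquad \hat R_j(u):=\theta^{-1}R_j(x+\theta(u-x)).$$

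Convexity gives $0\le\hat R_j\le R_j$. A step replaces $B$ by a matrix $\tilde B=B+E$, and replaces each term $\bar y_jR_j(u)$ by a model $r_j(u,y)$. Its *child* is

$$\mathcal K'(u,y):=\theta\Big[\mathcal K(u,y)+\langle y-w,E(u-v)\rangle+\sum_{j\in\mathcal J}\big(r_j(u,y)-\bar y_jR_j(u)\big)\Big]+\tfrac{1-\theta}2\big(\|u-v\|^2-\|y-w\|^2\big).$$

For the models used below, the child is again an instance, with matrix $\theta\tilde B$ and nonlinear terms $\theta r_j$.> **Algorithm 1 (Template).** Input: an instance, $z_0=(v_0,w_0)$, $\theta$, and a step count $K$.
>
> Set $z=z_0$ and $x=v_0$. Repeat $K$ times, then return $z$:
> 1. Evaluate every $g_j$, $j\in\mathcal J$, and its gradient at $x$.
> 2. Choose $\tilde B$ and the models $r_j$, and form the child.
> 3. Solve the child approximately, starting from $z$, to get $z'=(v',w')$.
> 4. Set $x\leftarrow x+\theta(v'-x)$ and $z\leftarrow z'$.

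> **Notation.** Let $z^+=(u^+,y^+)$ be the exact saddle point of the child, and let $x^+=x+\theta(u^+-x)$. The symbols $\bar w_j,\bar y_j^+,\bar y_j^\star$ denote $\bar y_j$ at $y=w,y^+,y_\star$. Set
> $$\mathcal E(u):=\sum_{j\in\mathcal J}\bar y_j^\star\Delta_{g_j}(u,x_\star),\qquad V:=\tfrac12\|z-z_\star\|^2+\tfrac12\|x-x_\star\|^2+\mathcal E(x).$$
> Let $V^+$ be the value of $V$ at $(x^+,z^+)$. The error terms are
> $$e_0:=\langle y^+-w,E(x_\star-v)\rangle-\langle y_\star-w,E(u^+-v)\rangle,$$
> $$e_j:=\big[r_j(x_\star,y^+)-\bar y_j^+R_j(x_\star)\big]+\big[\bar y_j^\star\hat R_j(u^+)-r_j(u^+,y_\star)\big].$$

**Claim 1.** Every step satisfies

$$V^++\tfrac{1-\theta}2\|z^+-z\|^2\le(1-\theta)V+\theta\Big(e_0+\sum_{j\in\mathcal J}e_j\Big).$$

*Proof.* Since $\nabla\mathcal E(x_\star)=0$, the point $x_\star$ also minimizes the $1$-strongly convex function $\mathcal K(\cdot,y_\star)-\mathcal E$. The saddle point conditions for the parent and the child therefore give

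$$\mathcal K(u^+,y_\star)-\mathcal K(x_\star,y^+)\ge\tfrac12\|z^+-z_\star\|^2+\mathcal E(u^+),$$

$$\mathcal K'(x_\star,y^+)-\mathcal K'(u^+,y_\star)\ge\tfrac12\|z^+-z_\star\|^2 .$$

Add $\theta$ times the first to the second. With $T:=\sum_j\bar y_j^\star(R_j-\hat R_j)(u^+)$, we get

$$\tfrac{1+\theta}2\|z^+-z_\star\|^2+\theta\mathcal E(u^+)+\tfrac{1-\theta}2\|z^+-z\|^2\le\tfrac{1-\theta}2\|z-z_\star\|^2+\theta\Big(e_0+\sum_{j\in\mathcal J}e_j+T\Big).$$

The function $\Delta_{g_j}(\cdot,x_\star)-R_j$ is affine, and $R_j(x)=0$. Hence

$$\mathcal E(x^+)=(1-\theta)\mathcal E(x)+\theta\mathcal E(u^+)-\theta T .$$

Substitute this identity and add the inequality $\frac12\|x^+-x_\star\|^2\le\frac{1-\theta}2\|x-x_\star\|^2+\frac\theta2\|z^+-z_\star\|^2$. ∎

Inexact solutions of the children are handled by the next lemma.

**Lemma 2.** Let $Q\ge2+\sum_j\kappa_j$ and $\zeta:=\theta^2/(256Q)$. Suppose that $\mathbb EV^+\le(1-3\theta/4)V$ from every state. Suppose also that, given the child, $\mathbb E\|z'-z^+\|^2\le\zeta\|z-z^+\|^2$. Then the output $z_K$ of Algorithm 1 satisfies

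$$\mathbb E\|z_K-z_\star\|^2\le Qe^{-\theta K/2}\|z_0-z_\star\|^2 .$$

*Proof.* As a function of $z'$, the next potential $V'$ is nonnegative, convex, and $Q$-smooth. Also $\mathbb E\|z-z^+\|^2\le4(V+\mathbb EV^+)\le8V$. Lemma 1 and Minkowski's inequality give

$$\sqrt{\mathbb EV'}\le\sqrt{\mathbb EV^+}+\sqrt{4Q\zeta V}\le\big(1-\tfrac{3\theta}8+\tfrac\theta8\big)\sqrt V .$$

Square and iterate. Initially $V\le\frac Q2\|z_0-z_\star\|^2$, and always $V\ge\frac12\|z-z_\star\|^2$. ∎

### 3.2 Warm-up: A Deterministic Step

Take $\tilde B=B$ and $r_j=\bar y_j\hat R_j$ for all $j$. Then $e_0=0$ and $e_j=\bar y_j^+(\hat R_j-R_j)(x_\star)\le0$, so Claim 1 gives $V^+\le(1-\theta)V$.

The child has $\kappa_j'=\theta^2\kappa_j$ and $\beta'_j=2\theta\beta_j$, and hence profile $(\theta a,3\theta b)$. Thus $\tilde O(1/\theta)$ children suffice, each better conditioned by a factor of order $\theta$. Randomization will make them smaller as well.

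## 4 A Stochastic Algorithm for General Objectives

For a profile $(a,b)$ and a sufficiently large absolute constant $C_0$, define

$$\mathcal T(a,b):=nd+d\|a\|_1+\sqrt{d(n+d)}\,\|b\|_1+n\big(\|a\|_2+\|b\|_2\big)+d\|c\|_{2/3},$$

$$\Xi(Q):=\varsigma^{C_0}\exp\Big(C_0\sqrt{\ln Q\cdot\ln(\varsigma\ln Q)}\Big).$$

**Theorem 1.** Under Assumptions 1 and 2, let $Q:=(4+\|a\|_1+\|b\|_1)^2$. There is a randomized algorithm that returns $(\hat x,\hat y)\in\mathcal X\times\mathcal Y$ with $\mathbb E\operatorname{Gap}(\hat x,\hat y)\le\varepsilon$, at expected arithmetic cost

$$O\Big(\mathcal T(a,b)\cdot\Xi(49n^2)\cdot\ln Q\cdot\ln(Q+\mathcal D/\varepsilon)\Big).$$

The factor $\Xi(49n^2)$ is $n^{o(1)}$ whenever $\varsigma=n^{o(1)}$, and in particular for $\mathcal S=\emptyset$, $\varsigma=1$.

The algorithm uses $\mathcal D$ only to decide when to stop, and any upper bound can take its place. We first describe the randomized step, then bound the cost of the recursion, and finally prove the theorem.

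### 4.1 Sparsifying the Tangents

Let $\delta:=(n+d)^{-1/2}$.

**Lemma 3.** In time $O(1+\operatorname{nnz}B)$ one can draw $\tilde B=B+E$ such that, surely,

$$\|\tilde B\|_{1,1}=\|B\|_{1,1},\qquad \operatorname{nnz}\tilde B\le1+\|B\|_{1,1}/\delta,\qquad \|\tilde B\|_F^2\le\|B\|_F^2+2\delta\|B\|_{1,1},$$

and, for all fixed $u$ and $y$,

$$\mathbb E\|Eu\|^2\le2\|u\|^2,\qquad \mathbb E\|E^\top y\|^2\le2\|y\|^2. \tag{4}$$

*Proof.* Keep the entries of magnitude at least $\delta$. Group the other nonzero entries greedily, closing a group $\mathsf g$ once its mass $m_{\mathsf g}=\sum_{(j,l)\in\mathsf g}|B_{jl}|$ reaches $\delta$. Every group has mass below $2\delta$, and all but the last have mass at least $\delta$.

Independently in each group, select one entry with probability $|B_{jl}|/m_{\mathsf g}$. Replace it by $m_{\mathsf g}\operatorname{sign}B_{jl}$ and set the others to zero. The three sure bounds follow. The errors of different groups are independent and centered, so

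$$\mathbb E\|Eu\|^2\le\sum_{\mathsf g}m_{\mathsf g}\sum_{(j,l)\in\mathsf g}|B_{jl}|u_l^2\le2\delta^2n\|u\|^2 .$$

The transposed bound has $d$ in place of $n$. ∎

### 4.2 Sparsifying the Remainders

Fix a profile $(a,b)$ and any $Q\ge(4+\|a\|_1+\|b\|_1)^2$. The following parameters are shared by all levels of the recursion:

$$s:=\ln(\varsigma\ln Q),\qquad \theta:=\frac{e^{-\sqrt{s\ln Q}}}{200\varsigma},\qquad p:=2\varsigma\theta,\qquad \zeta:=\frac{\theta^2}{256Q},\qquad K:=\Big\lceil\frac2\theta\ln\frac Q\zeta\Big\rceil .$$

Also let $\pi_j:=c_j^{2/3}/\sum_ic_i^{2/3}$, with the convention $0/0=0$. Call an instance *small* if

$$\sigma:=\|A\|_F^2+\sum_j(\beta_j^2+\kappa_j)\le1 .$$

> **Algorithm 2 (Solve).** Run Algorithm 1 with these values of $\theta$ and $K$, making the following choices at each step.
> - If the instance is small, set $\tilde B=0$ and apply Drop to every component.
> - Otherwise, draw $\tilde B$ by Lemma 3 and independent variables $\xi_j\sim\operatorname{Bernoulli}(p)$. Give each $j\in\mathcal J$ the first rule below whose condition holds.
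> - Solve an uncoupled child exactly. Solve any other child by a recursive call.

| Rule | Condition | $r_j(u,y)$ | $(\kappa_j',\beta_j')$ in the child |
|---|---|---|---|
| Drop | $\kappa_j\le\pi_j$ | $0$ | removed |
| Sample | $j\in\mathcal S$, $\kappa_j\le\theta$ | $\xi_j\bar y_jR_j(u)$ | $(\theta\kappa_j,\,2\theta\beta_j)$ |
| Freeze | $j\notin\mathcal S$, $\kappa_j\le\theta$, $\beta_j\le\theta\sqrt{\pi_j}$ | $(\xi_j/p)\,\bar w_j\hat R_j(u)$ | $(\theta\kappa_j,\,0)$, frozen at $\bar w_j$ |
| Keep | otherwise | $\bar y_j\hat R_j(u)$ | $(\theta^2\kappa_j,\,2\theta\beta_j)$ |

Under Sample and Freeze, the component is removed when $\xi_j=0$. The smoothness bound for Freeze uses $\theta^2/p\le\theta$.

Both random rules are analyzed by leaving one component out. Fix all the randomness of a step except $\xi_j$. Let $P^i(u):=\max_y\mathcal K'(u,y)$ when $\xi_j=i$, and let $u^i$ minimize $P^i$ over $\mathcal X$. Both functions are $1$-strongly convex, so

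$$\|u^1-u^0\|^2\le(P^1-P^0)(u^0)-(P^1-P^0)(u^1). \tag{5}$$

**Proposition 1.** Every step of Algorithm 2 satisfies $\mathbb EV^+\le(1-3\theta/4)V$.

*Proof.* Put $W:=V+V^+$. Each of $\|u^+-x\|^2$ and $\|y^+-w\|^2$ is at most $4W$. Each of $\|x-x_\star\|^2$ and $\|w-y_\star\|^2$ is at most $2W$.

**1. Controlling the matrix error.** Inequality (4) also holds for a small instance, because then $\|E\|_F^2=\|B\|_F^2\le2\sigma\le2$. Young's inequality and (4) give

$$\theta\,\mathbb Ee_0\le\tfrac14\mathbb E\|z^+-z\|^2+2\theta^2\|z-z_\star\|^2\le\tfrac14\mathbb E\|z^+-z\|^2+4\theta^2V .$$

**2. Controlling Keep, Drop, and Sample.** Kept components have $e_j\le0$, as in Section 3.2. Dropped components have

$$e_j\le\bar y_j^\star\hat R_j(u^+)\le\tfrac\theta2\kappa_j\|u^+-x\|^2 .$$

Their $\kappa_j$ sum to at most $1$, so together they contribute at most $2\theta W$. The Sample rule occurs only if $\mathcal S\ne\emptyset$, and Lemma 4 in Section 5 shows that it gives $\mathbb Ee_j\le0$.

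**3. Controlling Freeze.** Sums in this step range over the components given this rule. Since $\mathbb E\xi_j=p$ and $\hat R_j\le R_j$,

$$\mathbb Ee_j\le\mathbb E\big[(\bar w_j-\bar y_j^+)\hat R_j(x_\star)+(\bar y_j^\star-\bar w_j)\hat R_j(u^+)\big]+\mathbb E\big[(1-\xi_j/p)\,\bar w_j\hat R_j(u^+)\big]. \tag{6}$$

The first bracket vanishes if $j$ is already frozen. Otherwise $0\le\hat R_j(u)\le2\beta_j\|u-x\|$ on $\mathcal X$. Since $\sum_j\beta_j^2\le\theta^2$, Cauchy–Schwarz bounds the sum of the first brackets by

$$2\theta\big(\|w-y^+\|\,\|x_\star-x\|+\|y_\star-w\|\,\|u^+-x\|\big)\le12\theta W .$$

For the second bracket, condition on everything except $\xi_j$. Its conditional expectation is $(1-p)\tau$, where $\tau:=\bar w_j(\hat R_j(u^0)-\hat R_j(u^1))$.

Here $P^1-P^0=(\theta/p)\bar w_j\hat R_j$ and $\theta/p\le1/2$, so (5) gives $\|u^1-u^0\|^2\le\tau/2$. Convexity gives $\tau\le\bar w_j\|\nabla\hat R_j(u^0)\|\,\|u^1-u^0\|$. Therefore $\tau\le\frac12\bar w_j^2\|\nabla\hat R_j(u^0)\|^2$.

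Now $u^+=u^0$ on the event $\xi_j=0$, which has probability $1-p$. Also $\nabla\hat R_j(u^+)=\nabla g_j(x^+)-\nabla g_j(x)$. So the second term of (6) is at most the expectation of

$$\tfrac12\bar w_j^2\|\nabla g_j(x^+)-\nabla g_j(x)\|^2\le4\kappa_j\bar y_j^\star\big(\Delta_{g_j}(x^+,x_\star)+\Delta_{g_j}(x,x_\star)\big)+4\beta_j^2(\bar w_j-\bar y_j^\star)^2 .$$

This inequality uses $\frac12\bar w_j^2\le(\bar y_j^\star)^2+(\bar w_j-\bar y_j^\star)^2$ and Lemma 1. Because $\kappa_j\le\theta$ and $\beta_j^2\le\theta/2$, the right sides sum to at most $4\theta W$.

**4. Combining the bounds.** Claim 1 now yields

$$\mathbb EV^+\le(1-\theta)V+22\theta^2\,\mathbb EW\le(1-\theta)V+\tfrac\theta8(V+\mathbb EV^+).$$

Rearranging proves the proposition. ∎

### 4.3 Cost of the Recursion

**Proposition 2.** On an instance with profile $(a,b)$, Algorithm 2 returns $z_K$ with $\mathbb E\|z_K-z_\star\|^2\le\zeta\|z_0-z_\star\|^2$. In expectation, it uses

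$$O\big(\Xi(Q)\,(n+\|a\|_1+\|c\|_{2/3})\big)\ \text{ evaluations}\qquad\text{and}\qquad O\big(\Xi(Q)\,\mathcal T(a,b)\big)\ \text{ operations}.$$

*Proof.* **1. Depth and correctness.** Define

$$\Sigma_1:=\|A\|_{1,1}+\sqrt d\sum_j\beta_j,\qquad \Sigma_2:=\|A\|_F^2+\sum_j\beta_j^2 .$$

Then $\|B\|_{1,1}\le\Sigma_1$ and $\|B\|_F^2\le2\Sigma_2$. By Lemma 3 and the table, a child has $\Sigma_1'\le3\theta\Sigma_1$ and $\Sigma_2'\le6\theta^2\Sigma_2+2\theta^2\delta\Sigma_1$. By induction, at depth $\ell$ we surely have

$$\Sigma_1\le(3\theta)^\ell\sqrt d\,\|b\|_1,\qquad \Sigma_2\le(3\theta)^{2\ell}\|b\|_2^2+(3\theta)^\ell\delta\sqrt d\,\|b\|_1,\qquad \sum_j\kappa_j\le\theta^\ell\|a\|_2^2. \tag{7}$$

Thus $\sigma\le(3\theta)^\ell Q$. Every instance at depth $h:=\lceil\sqrt{\ln Q/s}\,\rceil$ is small, and its children are uncoupled. Backward induction on the depth, using Proposition 1, Lemma 2, and the choice of $K$, proves the error bound.

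**2. Cost of one step.** At any depth, $g_j$ has the form $\alpha f_j(\alpha'u+u_0)$ plus an affine function, for scalars $\alpha,\alpha'$. It takes $O(d)$ space and is evaluated with one call to $f_j$.

Similarly, $\Phi$ and $\Psi$ are multiples of the rescaled $\phi$ and $\psi$, plus an isotropic quadratic and an affine function. An uncoupled child is therefore solved by two proximal maps. Apart from its recursive call, a step makes $|\mathcal J|$ evaluations and costs

$$O\big(d|\mathcal J|+\operatorname{nnz}A+n+d\big).$$

We bound the three parts in turn. Embed the calls in the complete $K$-ary tree, which has $K^\ell$ positions at depth $\ell$. Each call performs $K$ steps. Put

$$q:=3\varsigma\theta,\qquad \Gamma:=(h+1)K^2\theta^{-2}(Kq)^h,$$

and note that $\max\{p,3\theta\}\le q<1\le Kq$.

**3. Evaluations.** Let $\ell_j$ be the least $\ell\ge0$ such that the pair $(\kappa_j,\beta_j)=(\theta^{2\ell}a_j^2,(2\theta)^\ell b_j)$ satisfies one of the first three conditions in the table. Both numbers only decrease down the tree, so $j$ is never kept at a depth $\ell\ge\ell_j$. At each such depth it survives with probability at most $p$. It is therefore present at a fixed position of depth $\ell$ with probability at most $q^{\ell-\ell_j}$.

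Suppose $\ell_j\ge1$, and put $t=q^{\ell_j-1}$. By minimality of $\ell_j$, one of two cases holds:

- $ta_j>\sqrt\theta$;
- $j\notin\mathcal S$, $ta_j>\sqrt{\pi_j}$, and $tb_j>\theta\sqrt{\pi_j}$, so that $tc_j>\theta\sqrt{\pi_j}$.

In all cases, including $\ell_j=0$,

$$q^{-\ell_j}\le\theta^{-2}\big(1+a_j+c_j/\sqrt{\pi_j}\big).$$

Since $\sum_jc_j/\sqrt{\pi_j}=\|c\|_{2/3}$, the expected number of evaluations is at most

$$\sum_j\sum_{\ell=0}^hK^{\ell+1}q^{\ell-\ell_j}\le\Gamma\big(n+\|a\|_1+\|c\|_{2/3}\big).$$

**4. Matrix entries.** The root has $\operatorname{nnz}A\le nd$. At depth $\ell\ge1$, Lemma 3 and (7) give

$$\operatorname{nnz}A\le1+q^{\ell-1}\sqrt{d(n+d)}\,\|b\|_1 .$$

Charge the additive $1$ to the term $n+d$. The remaining total is at most $\Gamma\big(nd+\sqrt{d(n+d)}\,\|b\|_1\big)$.

**5. Number of steps.** Under every rule, $\mathbb E\kappa_j'\le\max\{\theta^2,p\theta\}\kappa_j\le q^2\kappa_j$. Apply (7), Markov's inequality, and the bound $\min\{1,\alpha^2+\alpha'\}\le\alpha+\alpha'$ for $\alpha,\alpha'\ge0$. A fixed position of depth $\ell$ holds an instance that is not small with probability at most $q^\ell Z$, where

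$$Z:=\|a\|_2+\|b\|_2+\delta\sqrt d\,\|b\|_1 .$$

Only such instances make recursive calls. The expected number of steps is thus at most $K+\sum_{\ell<h}K^{\ell+2}q^\ell Z\le\Gamma(1+Z)$. Finally, $(n+d)(1+Z)=O(\mathcal T(a,b))$.

**6. The overhead.** We have $s\ge1$ and $\ln(1/\theta)=O(\ln\varsigma+\sqrt{s\ln Q})$. Also $Kq=O(\varsigma\ln(\varsigma Q))$, so $\ln(Kq)=O(s)$. Since $s\le\ln\varsigma+\sqrt{s\ln Q}$, it follows that

$$\ln\Gamma=O\big(\ln(1/\theta)+hs\big)=O\big(\ln\varsigma+\sqrt{s\ln Q}\big).$$

Hence $\Gamma\le\Xi(Q)$. ∎

*Proof of Theorem 1.* **1. From distance to gap.** Work in the rescaled variables. Let $F$ consist of the primal gradient and the negative dual gradient of the coupling term. On $\mathcal X\times\mathcal Y$ it is Lipschitz with constant $\lambda:=\|a\|_2^2+\|b\|_2\le Q-2$. Given a feasible $z$, set

$$\hat z=(\hat x,\hat y):=\operatorname*{arg\,min}_{z'=(u,y)\in\mathcal X\times\mathcal Y}\Big\{\Phi(u)+\Psi(y)+\langle F(z),z'\rangle+\tfrac12\|z'-z\|^2\Big\}.$$

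This map fixes $z_\star$, and proximal maps are nonexpansive. So $\|\hat z-z_\star\|\le(1+\lambda)\|z-z_\star\|$.

The two parts of $\gamma:=z-\hat z+F(\hat z)-F(z)$ are subgradients of $\mathcal K(\cdot,\hat y)$ at $\hat x$ and of $-\mathcal K(\hat x,\cdot)$ at $\hat y$, relative to the feasible sets. Moreover $\|\gamma\|\le(1+\lambda)(2+\lambda)\|z-z_\star\|$. Strong convexity gives

$$\max_y\mathcal K(\hat x,y)-\min_u\mathcal K(u,\hat y)\le\tfrac12\|\gamma\|^2\le\tfrac12Q^4\|z-z_\star\|^2. \tag{8}$$

Computing $\hat z$ costs $O(nd)$. It therefore suffices to reach $\mathbb E\|z-z_\star\|^2\le\varepsilon/Q^4$.

**2. One deterministic level.** Run Algorithm 1 with the step of Section 3.2 and

$$\theta_0:=\min\big\{1/200,\ n/(\|a\|_1+\|b\|_1)\big\}.$$

Each child has profile $(\theta_0a,3\theta_0b)$, whose entries sum to at most $3n$. Proposition 2 applies to it with $49n^2$ in place of $Q$.

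Each call to Algorithm 2 at least halves the expected squared distance to the child's saddle point. So $O(\ln Q)$ consecutive calls give the accuracy $\theta_0^2/(256Q)$ that Lemma 2 requires. By that lemma, $O(\theta_0^{-1}\ln(Q+\mathcal D/\varepsilon))$ outer steps suffice. The theorem follows from

$$\theta_0^{-1}\mathcal T(\theta_0a,3\theta_0b)\le200nd+d(\|a\|_1+\|b\|_1)+3\mathcal T(a,b)=O(\mathcal T(a,b)).\qquad ∎$$

## 5 Problems with Stable Curvature

When $\mathcal S=[n]$, the vector $c$ vanishes. The evaluation count in Proposition 2 then has no polynomial dependence on the Lipschitz constants or on $\bar\nu$.

**Theorem 2.** Under Assumptions 1 and 2, suppose every $f_j$ has $\varsigma$-stable curvature, and let $Q$ be as in Theorem 1. A pair with $\mathbb E\operatorname{Gap}(\hat x,\hat y)\le\varepsilon$ can be computed with an expected

$$O\Big(\Big(n+\sum_{j=1}^n\sqrt{D_jM_j/\bar\mu}\Big)\,\Xi(Q)\ln(Q+\mathcal D/\varepsilon)\Big)$$

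component evaluations. The same run has expected arithmetic cost $O\big(\mathcal T(a,b)\,\Xi(Q)\ln(Q+\mathcal D/\varepsilon)\big)$, with $c=0$.

It remains to analyze the Sample rule. The argument never compares the child's dual solution with $y_\star$. This matters because, for a non-separable $\psi$, removing one component can change that solution substantially.

**Lemma 4.** A component given the Sample rule satisfies $\mathbb Ee_j\le0$.

*Proof.* The first bracket of $e_j$ equals $(\xi_j-1)\bar y_j^+R_j(x_\star)\le0$. Definition 1 gives $\hat R_j\le\varsigma\theta R_j=\frac p2R_j$ on $\mathcal X$. Hence

$$e_j\le\bar y_j^\star\big(\tfrac p2-\xi_j\big)R_j(u^+).$$

Condition on everything except $\xi_j$. Since $0\le P^1-P^0\le\theta D_jR_j$, inequality (5) gives $\|u^1-u^0\|^2\le\theta D_jR_j(u^0)$. Apply Lemma 1 to the $\kappa_j$-smooth function $D_jR_j$:

$$\sqrt{R_j(u^1)}\ge\Big(1-\sqrt{\theta\kappa_j/2}\Big)\sqrt{R_j(u^0)}\ge\tfrac34\sqrt{R_j(u^0)} .$$

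Thus $R_j(u^+)\le2R_j(u^1)$ for both values of $\xi_j$. On the other hand, $\xi_jR_j(u^+)$ has conditional expectation $pR_j(u^1)$. The weight $\bar y_j^\star\ge0$ is determined by the parent instance, so $\mathbb Ee_j\le0$. ∎

*Proof of Theorem 2.* Apply Algorithm 2 directly to the rescaled problem $O(\ln(Q+\mathcal D/\varepsilon))$ times in succession, and finish with (8). Proposition 2 gives both bounds. ∎

## 6 Discussion

### 6.1 Comparison with the Block Bounds

Partition $[n]$ into $N$ blocks $B_I$ of size $k=n/N$. The component-wise estimates of MDH are $L_I=\sum_{j\in B_I}D_jM_j$ and $G_I^2=\sum_{j\in B_I}H_j^2$. Thus $\|a_I\|_2^2=L_I/\bar\mu$ and $\|b_I\|_2=G_I/\sqrt{\bar\mu\bar\nu}$. Hölder's inequality gives

$$\|a\|_1\le\sqrt k\sum_I\|a_I\|_2,\qquad \|b\|_1\le\sqrt k\sum_I\|b_I\|_2,\qquad \|c\|_{2/3}\le k\|\boldsymbol C\|_{2/3}.$$

Since $\sqrt{kd(n+d)}\le kd+n$, the quantity $\mathcal T(a,b)$ is at most a constant times (3), with $\mu,\nu$ read as $\bar\mu,\bar\nu$.

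In turn, the second factor of (3) is at most a constant times each expression in (2). This follows from

$$\|\boldsymbol G\|_1\le\|\boldsymbol G\|_{2/3}\le\min\big\{\sqrt N\|\boldsymbol G\|_1,\|\boldsymbol G\|_{1/2}\big\},\qquad \sum_I\sqrt{L_I/\mu}=\sqrt{\|\boldsymbol L\|_{1/2}/\mu}\le\sqrt{N\|\boldsymbol L\|_1/\mu}.$$

For $\mu=\nu=0$ and unit radii, (3) is at most a constant times

$$\Big(\frac{nd}N+n\Big)\Big(N+\sqrt{\frac{\|\boldsymbol L\|_{1/3}}{\varepsilon}}+\frac{\|\boldsymbol G\|_1}{\varepsilon}\Big).$$

So the $1/\varepsilon$ term depends on $\|\boldsymbol G\|_1$ alone, which answers the question of MDH in our setting. With stable curvature, $\|\boldsymbol L\|_{1/3}$ improves to $\|\boldsymbol L\|_{1/2}$.

### 6.2 Alternative Methods

Suppose all components have the same constants. Write $\kappa=\|a\|_2^2$, $\chi=\|b\|_2$, and $m=\min\{n,d\}$.

**Table 1. Worst-case arithmetic cost divided by $nd$**, without logarithmic and $n^{o(1)}$ factors.

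| Method | Cost$/nd$ |
|---|---|
| MDH, full vector | $1+\kappa+\chi$ |
| MDH, stochastic, best $N$ | at least $1+\kappa/\sqrt m+\chi$ |
| Sliding, for the problem classes of Lan and Zhang | $1+\sqrt\kappa+\chi$ |
| Row and column sampling, bilinear problems only | $1+\chi/\sqrt m$ |
| **Theorem 1, general components** | $1+(\sqrt\kappa+\chi)/\sqrt m+\min\{\sqrt\kappa,\chi\}$ |
| **Theorem 1, stable curvature** | $1+(\sqrt\kappa+\chi)/\sqrt m$ |

**Remark 1.**

- The deterministic methods depend on aggregate constants, which can be smaller than $\kappa$ and $\chi$ on particular instances.
- For $\mathcal Y=\{\mathbf 1\}$, problem (1) is finite-sum minimization. Up to its overhead, Theorem 2 matches the bound $n+\sum_j\sqrt{M_j/\mu}$ of Jin et al. (2022) for that case. For quadratics with equal constants, Lan and Zhou (2018) prove a matching lower bound within their class of randomized incremental methods.
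- For a maximum of smooth functions with large $n$, Carmon et al. (2024) need fewer evaluations than our bounds give.
- Our method stores a Jacobian, so it may need $nd$ memory at each level. Its constants are large, and the gains are asymptotic.

### 6.3 Bilinear Coupling

For $f(x)=Ax$, Theorem 1 replaces the Frobenius term $\sqrt{nd(n+d)}\,\|A\|_F$ of row and column sampling by

$$\sqrt{d(n+d)}\sum_j\|A_{j\cdot}\|+n\|A\|_F .$$

This is at most twice the Frobenius term, and it can be polynomially smaller. For example, let $n=d$, with $\sqrt n$ rows of norm $1$ and the rest of norm $n^{-1/2}$. The coefficient of $1/\sqrt{\mu\nu}$ is then $n^{3/2+o(1)}$. It is $n^{7/4}$ for the Frobenius bound, and at least $n^2$ for (2) with $N=n$.

### 6.4 Conclusion

Recursive sparsification gives a decoupled, accelerated, component-wise bound for non-separable dual-linear problems. The main remaining question is whether the term $\|c\|_{2/3}$ can be removed for components without stable curvature. We have no lower bound that requires it. It would also be useful to replace the subpolynomial overhead by a polylogarithmic one, and to treat non-Euclidean primal norms.
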